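\documentclass[10pt, onecolumn, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\norm}[1]{\Vert#1\Vert}

\title{Caching with Unequal Waiting Times in Small Cell Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small base stations (SBSs) located at the points of a Poisson process fill their $M$ cache slots by independent draws from a library of $N$ files. The popularity profile is unknown, and each slot is written only once. Existing analyses load all slots after one common waiting time. In this work, every slot may have its own waiting time, so that late slots can correct the errors of early ones. We determine the order of the minimax mean waiting time needed to bring the expected offloading loss within $\epsilon$ of the optimum. A user is assumed to reach $\mu\geq1$ SBSs on average, and $K=\mu M$. First, for fixed $N\geq3$, $M$ and $\mu$, this time is $\Theta(\epsilon^{-M/(M+1)})$ as $\epsilon\to0$, whereas the best common waiting time is $\Theta(1/\epsilon)$. Secondly, suppose that the top $\lfloor K\rfloor$ files draw at most $90\%$ of the requests, $N\geq15K$ and $\epsilon\leq c(K/N)^2$ for a universal constant $c$. Then the two times are $\Theta(N^2/(K\sqrt{\epsilon}))$ and $\Theta(N/\epsilon)$. Thirdly, for $N\geq15K$ and arbitrary profiles, the minimax excess loss accumulated over a known horizon of $H$ expected requests is $\Theta(\min\{H,\sqrt{KH},N^{2/3}H^{1/3}\})$. The last two results hold with universal constants.
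\end{abstract}

\section{Introduction}\label{sec:intro}
Caches at small base stations (SBSs) relieve the backhaul of a cellular network, but filling them consumes the same backhaul. It is therefore desirable to write each cache only once. When the popularity of the files is unknown, this creates a conflict: a cache loaded early may hold the wrong files, and a cache loaded late serves nobody in the meantime.

This conflict was quantified by Bharath and Nagananda in \cite{BN}. There, a base station (BS) records requests for a waiting time $\tau$ and optimizes a caching distribution for the empirical popularity profile. Each SBS then draws $M$ files independently from that distribution. For a library of $N$ files and a sufficiently large user density, a waiting time of order $N^2\epsilon^{-2}\log N$ was shown to bring the offloading loss within $\epsilon$ of the optimum with high probability. Improvements through transfer learning and parametric models were given in \cite{BN}, \cite{BNP}, and time-varying profiles were treated in \cite{BNGP}. In \cite{BG}, the optimal independent placement was found for a known profile. Caches that can be rewritten have been studied through regret. In \cite{PDVI}, \cite{BBS}, regret growing as the square root of the horizon was shown to be optimal for adversarial requests, while in \cite{FSKM} switching costs and restricted update times were considered.

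Learning with irreversible decisions has also been studied outside caching. In \cite{Chen}, \cite{JLR}, minimax rates were found for bandit problems with a monotone scalar action, and in \cite{JL} facilities were opened irreversibly while their chances of success were learned. In those problems the decisions determine what is observed. Here all requests are observed, and the difficulty is that many increasing allocations share one budget. The idea of keeping capacity in reserve until demand is better known is classical in production planning \cite{FR}.

\subsection{Main contributions of this paper}
We ask whether all cache slots have to wait equally long. The question is suggested by the placement of \cite{BN}, in which the slots are filled independently. The offloading loss then depends only on the distribution of the file in a typical slot, and not on when the slot was filled. For a well-behaved profile, the optimal distribution is known to within about $t^{-1/2}$ after $t$ requests. One may thus hope to keep only a fraction $t^{-1/2}$ of the slots empty at time $t$. Integrating up to $t=1/\epsilon$ suggests a mean waiting time of order $\epsilon^{-1/2}$. We show when this guess is right, and find the answer when it is wrong.

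Let $\mu\geq1$ be the mean number of SBSs in range of a user, and let $K=\mu M$. Accuracy is measured in expectation, and time in expected numbers of requests. Our findings are as follows.
\begin{enumerate}[1)]
\item Suppose that the top $\lfloor K\rfloor$ files draw at most $90\%$ of the requests, $N\geq15K$ and $\epsilon\leq c(K/N)^2$. The minimax mean waiting time is of order $N^2/(K\sqrt\epsilon)$. A common waiting time must be of order $N/\epsilon$, even if it is chosen from the data (Theorem~\ref{thm:spread}).
\item Over all profiles, with $N\geq3$, $M$ and $\mu$ fixed and $\epsilon\to0$, the minimax mean waiting time is of order $\epsilon^{-M/(M+1)}$, against $1/\epsilon$ for a common waiting time. Thus the cache size determines the exponent (Theorem~\ref{thm:all}).
\item For $N\geq15K$ and a known horizon $H$, the minimax regret of write-once random caching is of order $\min\{H,\sqrt{KH},N^{2/3}H^{1/3}\}$ (Theorem~\ref{thm:regret}).
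\item The first and third bounds are attained by one rule. It replicates a file whenever its discounted request count exceeds a price that rises as the caches fill (Theorem~\ref{thm:price}).
\end{enumerate}
The upper and lower bounds match without logarithmic factors. We are not aware of earlier work on unequal waiting times in this model. The $N/\epsilon$ upper bound for a common waiting time serves only as a benchmark; it is a fast rate of the kind known for exp-concave losses \cite{KL}. Prices that rise with occupancy come from online knapsack problems \cite{ZCL}, and deliberately cautious monotone decisions appear in \cite{JLR}. Confidence margins that shrink toward the horizon were used to remove logarithms in \cite{AB}. Our lower bounds build on Assouad's method \cite{Tsy}.

Section~\ref{sec:model} describes the model and the loading protocol. Section~\ref{sec:complexity} states the bounds, and Section~\ref{sec:conclude} concludes. All proofs are in the appendices.

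\section{System Model and Loading Protocol}\label{sec:model}
We use the network of \cite{BN}. The SBSs form a Poisson point process of density $\lambda_s$, and a user can reach those within distance $\gamma$. Each SBS has $M\geq1$ slots, and a slot holds one file. Throughout the paper,
\[
\mu\triangleq\lambda_s\pi\gamma^2\geq1,\qquad K\triangleq\mu M .
\]
Thus $K$ is the mean number of slots that a user can reach. The files $f_1,\ldots,f_N$ have an unknown stationary popularity profile $\PP=(p_1,\ldots,p_N)$. The BS observes $n_R$ users, each of which makes Poisson requests at rate $\lambda_r$. We condition on the value of $n_R\geq1$ and take $1/(n_R\lambda_r)$ as the unit of time. The numbers $S_i(t)$ of requests for $f_i$ in $[0,t]$ are then independent Poisson processes with rates $p_i$. The overhead of one cache miss, which is $B/R_0$ in \cite{BN}, is the unit of loss.

\begin{defn}[Loading Rule]
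A loading rule is a right-continuous process $Y(t)=(y_1(t),\ldots,y_N(t))$ with nonnegative, nondecreasing coordinates and $|Y(t)|\triangleq\sum_iy_i(t)\leq1$. The value $Y(t)$ depends only on the requests in $[0,t]$ and on an independent random seed. Given the path $Y$, the slots are loaded independently, and each holds $f_i$ at time $t$ with probability $y_i(t)$. The \emph{reserve} is $r(t)\triangleq1-|Y(t)|$. The rule is \emph{synchronous} if $r(t)\in\{0,1\}$ for all $t$.
\end{defn}

A rule is carried out without evictions. When the reserve is $r$ and the BS raises $y_i$ by $\Delta$, each empty slot loads $f_i$ with probability $\Delta/r$. Once the reserve is exhausted, the caches are distributed exactly as under the random caching of \cite{BN}, with caching distribution $\hat\Pi\triangleq Y(\infty)$. The scheme of \cite{BN} is a synchronous rule whose waiting time is fixed in advance.

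The following functions describe the loss:
\[
g(y)\triangleq e^{-\mu[1-(1-y)^M]},\qquad
\phi(y)\triangleq\mu[1-(1-y)^M]-(M-1)\log(1-y).
\]
They satisfy $-g'(y)=Ke^{-\phi(y)}$. For $M\geq2$, $\phi$ is an increasing bijection from $[0,1)$ to $[0,\infty)$. For $M=1$ we use $g(y)=e^{-\mu y}$ and $\phi(y)=\mu y$ on $[0,\infty)$. Let $\Psi\triangleq\phi^{-1}$ on $[0,\infty)$ and $\Psi\triangleq0$ on $[-\infty,0)$.

\begin{thm}\label{thm:loss}
Given the path $Y$, the offloading loss at time $t$, i.e., the probability that a typical request is found at no SBS in range, is
\begin{equation}\label{eq:loss}
\T(Y(t),\PP)=\sum_{i=1}^Np_i\,g(y_i(t)).
\end{equation}
This function is convex in $Y(t)$. If $\PP$ is not a point mass, its minimizer $\Pi^*$ subject to $|Y|\leq1$ is given by $\pi_i^*=\Psi(\log(p_i/\theta))$, where $\theta=\theta(\PP)>0$ is the unique number for which $\sum_i\pi_i^*=1$.
\end{thm}
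\emph{Proof:} See Appendix~\ref{app:loss}. $\blacksquare$

For full caches, \eqref{eq:loss} is the formula of \cite[Appendix A]{BN} and \cite[Theorem 1]{BNP}. The form of $\Pi^*$ is the usual water-filling solution, as in \cite{BG}. With $\T^*\triangleq\min_{|Y|\leq1}\T(Y,\PP)$, we assess a rule by
\[
\mathcal{E}\triangleq\E\,\T(\hat\Pi,\PP)-\T^*,\qquad
W\triangleq\E\int_0^\infty r(t)\,dt,\qquad
\mathcal{R}(H)\triangleq\E\int_0^H[\T(Y(t),\PP)-\T^*]\,dt .
\]
These are the final offloading loss difference, the mean waiting time of a slot, and the regret up to time $H$. The regret includes the misses suffered while slots are empty. By Markov's inequality, $\mathcal{E}\leq\epsilon\delta$ gives accuracy $\epsilon$ with probability at least $1-\delta$.

For a class $\mathcal{C}$ of profiles, let $W^*(\epsilon,\mathcal{C})$ be the infimum of $\sup_{\PP\in\mathcal{C}}W$ over all rules with $\sup_{\PP\in\mathcal{C}}\mathcal{E}\leq\epsilon$. Let $W^*_{\rm syn}(\epsilon,\mathcal{C})$ be the same infimum over synchronous rules. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such factors. We write $x^+\triangleq\max\{x,0\}$ and, for a random variable, $\norm{X}_q\triangleq(\E|X|^q)^{1/q}$.

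\section{Learning Complexity}\label{sec:complexity}
We first analyze one rule on each individual profile. We then determine the minimax waiting time and the minimax regret.

\subsection{Loading at a rising price}
\begin{defn}[Priced Rule]
Given $L\geq1$ and $D\geq K$, define the margin and the price at reserve $r$ by
\[
s(r)\triangleq\max\left\{\frac1{\sqrt L},\frac{Kr}{40D}\right\},\qquad
\Lambda(r)\triangleq L^{1/3}s(r)^{-4/3}.
\]
Start from $Y=0$. When $f_i$ is requested at time $t$, raise $y_i$, thereby lowering $r$, for as long as $r>0$ and $S_i(t)e^{-\phi(y_i)}>\Lambda(r)$. This update takes no time.
\end{defn}

Each request changes at most one coordinate of $Y$. The price rises to $L$ as the reserve shrinks. The parameter $D$ is meant to bound the effective library size
\[
D(\PP)\triangleq\sum_{i=1}^N\min\{1,p_i/\theta\}\leq N .
\]

\begin{thm}\label{thm:price}
There is a universal constant $L_0$ with the following property. If $\PP$ is not a point mass, $L\geq L_0$ and $D\geq\max\{K,D(\PP)\}$, then the priced rule fills the caches in finite time almost surely, and
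\[
\mathcal{E}\leq\frac CL,\qquad
W\leq\frac{C}{K\theta}\min\{KL,D\sqrt L\},\qquad
\mathcal{R}(H)\leq C\left(\frac HL+\min\{KL,D\sqrt L\}\right)\quad\text{for all }H>0.
\]
\end{thm}
\emph{Proof:} See Appendix~\ref{app:price}. $\blacksquare$

The choice $D=\max\{K,N\}$ is always valid, but a smaller one often suffices. Let $p_{(i)}$ be the $i$th largest popularity. Appendix~\ref{app:loss} shows that, for $N>K$,
\begin{equation}\label{eq:theta}
\theta\geq e^{-2}p_{(\lfloor K\rfloor+1)}.
\end{equation}
For a Zipf profile $p_{(i)}\propto i^{-\nu}$ with $\nu>1$, this gives $D(\PP)\leq C_\nu K$ and $1/\theta\leq C_\nu K^\nu$, where $C_\nu$ depends only on $\nu$. Accuracy $\epsilon\leq1$ is then reached with $W=O(K^\nu/\sqrt\epsilon)$, whatever the size of the library and the ranking of the files.

\subsection{The minimax waiting time}
Let $\mathcal{C}_{\rm sp}$ be the class of \emph{spread} profiles, whose $\lfloor K\rfloor$ largest entries sum to at most $9/10$. Let $\mathcal{C}_{\rm all}$ be the class of all profiles.

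\begin{thm}\label{thm:spread}
There is a universal $c>0$ such that, for $N\geq15K$ and $0<\epsilon\leq c(K/N)^2$,
\[
W^*(\epsilon,\mathcal{C}_{\rm sp})\asymp\frac{N^2}{K\sqrt\epsilon},\qquad
W^*_{\rm syn}(\epsilon,\mathcal{C}_{\rm sp})\asymp\frac N\epsilon .
\]
The first order is attained by the priced rule with $D=N$ and $L\asymp1/\epsilon$.
\end{thm}
\emph{Proof:} See Appendix~\ref{app:spread}. $\blacksquare$

The ratio of the two times is of order $N\sqrt\epsilon/K$, so the stated range of $\epsilon$ is the range in which this ratio is small. Without the restriction to spread profiles, the exponent changes as soon as an SBS has two slots.

\begin{thm}\label{thm:all}
Fix $N\geq3$, $M\geq1$ and $\mu\geq1$. As $\epsilon\to0$, with constants depending on $(N,M,\mu)$,
\[
W^*(\epsilon,\mathcal{C}_{\rm all})=\Theta\big(\epsilon^{-M/(M+1)}\big),\qquad
W^*_{\rm syn}(\epsilon,\mathcal{C}_{\rm all})=\Theta\big(\epsilon^{-1}\big).
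\]
The first order is attained by a rule that loads every slot by a deterministic time of order $1/\epsilon$.
\end{thm}
\emph{Proof:} See Appendix~\ref{app:all}. $\blacksquare$

We make two remarks.
\begin{enumerate}[(1)]
\item In Theorem~\ref{thm:all}, even the last slot waits no longer, up to a constant factor, than every slot must wait under a synchronous rule.
\item The exponent comes from drawing files with replacement. The hardest profiles have one dominant file. A file of popularity about $\eta^{M-1}$ then deserves a share about $\eta$ of the slots. Misplacing this share costs $\eta^{M+1}$, and placing it correctly takes time $\eta^{-(M+1)}$. Setting $\eta^{M+1}=\epsilon$ gives the mean waiting time $\eta/\epsilon=\epsilon^{-M/(M+1)}$.
\end{enumerate}

\subsection{The loss accumulated over a horizon}
The regret puts the cost of waiting and the cost of a wrong placement on a common scale. Here no restriction on the profile is needed.

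\begin{thm}\label{thm:regret}
Let $N\geq15K$ and $H>0$, and allow the rule to depend on $H$. Then
\[
\inf_{\rm rules}\ \sup_{\PP}\ \mathcal{R}(H)\asymp\min\big\{H,\ \sqrt{KH},\ N^{2/3}H^{1/3}\big\},
\]
and this order is attained by the priced rule with $D=N$ and a suitable $L$. Every synchronous rule has $\sup_\PP\mathcal{R}(H)\geq c\min\{H,\sqrt{KH}\}$. If, in addition, its waiting time is fixed in advance and $H\geq K$, then $\sup_\PP\mathcal{R}(H)\geq c\min\{K^{2/5}H^{3/5},\sqrt{NH}\}$.
\end{thm}
\emph{Proof:} See Appendix~\ref{app:regret}. $\blacksquare$

For $K\leq H\leq N^4/K^3$ the minimax regret is of order $\sqrt{KH}$, regardless of the library size. For sufficiently large libraries, a waiting time fixed in advance costs at least order $K^{2/5}H^{3/5}$. Beyond $H=N^4/K^3$, the minimax regret grows as $H^{1/3}$, while that of every synchronous rule grows at least as $H^{1/2}$.

\section{Concluding Remarks}\label{sec:conclude}
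Under random caching, an accurate placement does not require all slots to wait for an accurate estimate of the popularity profile. It suffices to keep a reserve comparable to the remaining uncertainty, and Lemma~\ref{lem:reserve} shows that in the worst case such a reserve is necessary. This led to matching bounds on the mean waiting time and on the regret. The constants have not been optimized.

The following cases are not covered by our analysis.
\begin{enumerate}[(1)]
\item Slots were loaded individually and with replacement. If duplicates within an SBS are forbidden, as in \cite{BG}, or if an SBS must load all its slots together, the rates may differ.
\item The accuracy or the horizon was known in advance, and only target domain requests were used. It would be of interest to know how far source domain samples, as in \cite{BN}, can reduce the reserve.
\end{enumerate}

\appendices

\section{Proof of Theorem \ref{thm:loss}}\label{app:loss}
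Given $Y$, each SBS independently holds $f_i$ at time $t$ with probability $1-(1-y_i(t))^M$. The number of such SBSs in range is Poisson with mean $\mu[1-(1-y_i(t))^M]$, which gives \eqref{eq:loss}. Since $\phi$ is increasing, $g$ is strictly convex.

For $\vartheta>0$, the function $y\mapsto p_ig(y)+K\vartheta y$ has derivative $K(\vartheta-p_ie^{-\phi(y)})$. It is therefore minimized at $\Psi(\log(p_i/\vartheta))$ only. Let $G_i^\vartheta(y)\geq0$ be its excess over the minimum. The sum over $i$ of the minimizers is continuous in $\vartheta$, strictly decreasing while positive, and zero for $\vartheta\geq1$. It exceeds $1$ for small $\vartheta$ if $\PP$ is not a point mass. Hence $\theta$ exists and is unique. By the definition of $G_i^\vartheta$,
\begin{align}
\T(Y,\PP)-\T(\Pi^*,\PP)&=K\theta(1-|Y|)+\sum_iG_i^\theta(y_i),\label{eq:gap}\\
\T(Y,\PP)-\T(\Pi^*,\PP)&=\sum_i[G_i^\vartheta(y_i)-G_i^\vartheta(\pi_i^*)]\leq\sum_iG_i^\vartheta(y_i)\quad\text{if }|Y|=1.\label{eq:dual}
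\end{align}
Equation \eqref{eq:gap} shows that $\Pi^*$ is the unique minimizer. $\blacksquare$

We record some estimates for later use. Write $\phi'=\phi_1+\phi_2$ with $\phi_1=K(1-y)^{M-1}$ and $\phi_2=(M-1)/(1-y)$. Then $\phi'\geq1$, $\phi_1'=-\phi_1\phi_2$ and $0\leq\phi_2'\leq\phi_2^2$. Let $w\triangleq\Psi'$ on $[0,\infty)$. Its logarithmic derivative is $-\phi''/(\phi')^2$ evaluated at $\Psi(x)$, and so lies in $[-1,1/4]$. Since $w(0)=1/(K+M-1)$, we obtain, for $x\geq0$ and real $u$,
\begin{gather}
\frac{e^{-x}}{2K}\leq w(x)\leq\frac{e^{x/4}}K,\qquad w(x)\leq\frac1K+\frac{\Psi(x)}4,\label{eq:w}\\
\Psi(x+u)-\Psi(x)\geq w(x)(1-e^{-u}).\label{eq:psi}
\end{gather}
The last bound in \eqref{eq:w} follows by integrating $w'\leq\Psi'/4$. For \eqref{eq:psi}, integrate $w(x+v)\geq w(x)e^{-v}$, $v\geq0$, if $u\geq0$, and $w(x-v)\leq w(x)e^{v}$, $0\leq v\leq x$, if $u<0$. Finally,
\begin{equation}\label{eq:phi}
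\phi(y)\leq Ky+(M-1)\frac y{1-y}\qquad(0\leq y<1).
\end{equation}
Let $k=\lfloor K\rfloor\geq M$. The $(k+1)$th most popular file has optimal share at most $1/(k+1)$. Hence $p_{(k+1)}\leq\theta e^{\phi(1/(k+1))}\leq e^2\theta$, which is \eqref{eq:theta}.

\section{Proof of Theorem \ref{thm:price}}\label{app:price}
Files with $p_j=0$ are never loaded and are discarded. Take $L_0\geq1600$, so that
\[
s(r)\leq\tfrac1{40},\qquad L^{1/3}\leq\Lambda(r)\leq L,\qquad s(r)=L^{1/4}\Lambda(r)^{-3/4}.
\]
We summarize the fluctuations of each file in one random variable and then argue path by path.

Let $\Gamma_{j,k}$ be $p_j$ times the time of the $k$th request for $f_j$. It is a sum of $k$ independent unit exponentials. For real $z,\ell\geq2$, put
\[
\xi_j(z)\triangleq\max_{k\in\{\lfloor z\rfloor,\lfloor z\rfloor+1\}}\left|\log\frac{\Gamma_{j,k}}z\right|,\qquad
\Xi_j(\ell)\triangleq\sup_{z\geq\ell}\Big(\frac z\ell\Big)^{1/4}\xi_j(z),\qquad
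Z_j\triangleq\sup_{L^{1/3}\leq\ell\leq L}\big(\Xi_j(\ell)-L^{1/4}\ell^{-3/4}\big)^+ .
\]
By construction,
\begin{equation}\label{eq:xi}
\xi_j(\Lambda(r)e^x)\leq s(r)+Z_je^{-x/4}\qquad\text{for all }r\in[0,1],\ x\geq0 .
\end{equation}

\begin{lem}\label{lem:Z}
If $L_0$ is large enough, then $\norm{Z_je^{Z_j}}_4\leq C/\sqrt L$.
\end{lem}
\emph{Proof:} Drop the index $j$. The averages $\Gamma_k/k$ form a reverse martingale. Doob's inequality, applied to their exponentials, extends the Chernoff bound for $\Gamma_m/m$ to the supremum over $k\geq m$:
\[
\Pr\Big\{\sup_{k\geq m}|\log(\Gamma_k/k)|>v\Big\}\leq e^{-m(e^v-1-v)}+e^{-m(e^{-v}-1+v)}\leq2e^{-m\min\{v,v^2\}/3}.
\]
For $z\geq\ell\geq2$, the indices in $\xi(z)$ satisfy $k\geq\lfloor\ell\rfloor\geq\ell/2$ and $|\log(k/z)|\leq2/\ell$. Thus $\sup_{z\geq\ell}\xi(z)$ exceeds $u/\sqrt\ell+2/\ell$ with probability at most $2e^{-u/6}$ for $u\geq1$. Its $q$-norm is therefore at most $Cq/\sqrt\ell$ for all $q\geq1$. Since $\Xi(\ell)\leq\sum_{i\geq0}2^{(i+1)/4}\sup_{z\geq2^i\ell}\xi(z)$, we also have $\norm{\Xi(\ell)}_q\leq Cq/\sqrt\ell$.

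The function $\Xi$ is nonincreasing, so $Z\leq\Xi(L^{1/3})$. Expanding the exponential gives $\E e^{8Z}\leq\sum_{q\geq0}(CL^{-1/6})^q\leq2$ for large $L_0$. Next, cover $[L^{1/3},L]$ by the blocks $[2^{-i-1}L,2^{-i}L]$ with $i\geq0$ and $2^{-i}L\geq L^{1/3}$. On block $i$ we have $L^{1/4}\ell^{-3/4}\geq2^{3i/4}/\sqrt L$. Using $((X-s)^+)^8\leq X^{28}/s^{20}$ for $X\geq0$ and $s>0$,
\[
\E Z^8\leq C\sum_{i\geq0}\Big(\frac{2^i}L\Big)^{14}\frac{L^{10}}{2^{15i}}\leq\frac C{L^4}.
\]
H\"older's inequality completes the proof. $\blacksquare$

\emph{Step 1: The final placement is close to a water-filling solution.}
Let $\tau$ be the time at which the reserve reaches zero. Call $t$ a loading time if $r(t)<r(t-)$. Because the price never falls,
\begin{align}
S_j(t-)&\leq\Lambda(r(t-))\,e^{\phi(y_j(t-))}&&\text{for all $j$ and all $t\leq\tau$},\label{eq:P1}\\
S_j(t)&\geq\Lambda(r(t-))\,e^{\phi(y_j(t))}&&\text{if $y_j$ increases at time $t$}.\label{eq:P2}
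\end{align}
At least two counts tend to infinity, so \eqref{eq:P1} and $|Y|\leq1$ force $\tau<\infty$. Hence there are finitely many loading times. Let $t^*$ be one that attains
\[
b\triangleq\max_{\text{loading times }t}\left\{\log\frac t{\Lambda(r(t-))}+s(r(t-))\right\},
\]
and put
\[
r^*\triangleq r(t^*-),\quad s^*\triangleq s(r^*),\quad a_j\triangleq\log p_j+b,\quad u_j\triangleq\phi(y_j(t^*-)),\quad v_j\triangleq\phi(\hat\pi_j)\geq u_j .
\]
Let $A\triangleq\{j:v_j>0\}$. Note that $S_j(t)\geq z$ implies $p_jt\geq ze^{-\xi_j(z)}$, and that $S_j(t-)\leq z$ implies $p_jt\leq ze^{\xi_j(z)}$. Apply the first implication to \eqref{eq:P2} at the last time $y_j$ increases. Apply the second to \eqref{eq:P1} at $t^*$, with $z=\Lambda(r^*)e^x$. By \eqref{eq:xi}, this gives
\begin{align}
v_j&\leq a_j+Z_je^{-v_j/4}&&\text{for }j\in A,\label{eq:up}\\
x&\geq a_j-2s^*-Z_je^{-x/4}&&\text{for all $j$ and all }x\geq u_j.\label{eq:low}
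\end{align}

\emph{Step 2: The level $b$ is not too high.}
Let $\beta\triangleq b+\log\theta$ and $x_j\triangleq\log(p_j/\theta)$, so that $a_j=x_j+\beta$. By \eqref{eq:low} with $x=v_j$, and by \eqref{eq:psi},
\[
0\geq\sum_{j:x_j>0}(\hat\pi_j-\pi_j^*)\geq\sum_{j:x_j>0}w(x_j)\big(1-e^{-\beta+2s^*+Z_j}\big).
\]
Therefore
\begin{equation}\label{eq:beta}
e^\beta\leq e^{2s^*}U\leq2U,\qquad\text{where }U\triangleq\frac{\sum_{j:x_j>0}w(x_j)e^{Z_j}}{\sum_{j:x_j>0}w(x_j)}\geq1 .
\end{equation}
Let $\alpha_j\triangleq\min\{1,p_j/\theta\}$ and $V\triangleq D^{-1}\sum_j\alpha_jZ_je^{Z_j}$. The weights in $U$ and $V$ are deterministic, $\sum_j\alpha_j\leq D$, and $e^Z\leq1+Ze^Z$. Lemma~\ref{lem:Z} thus gives
\begin{equation}\label{eq:UV}
\norm{U-1}_4+\norm{V}_4\leq C/\sqrt L .
\end{equation}
By \eqref{eq:up} and \eqref{eq:beta}, $\mathbf{1}\{j\in A\}\leq\min\{1,e^{a_j+Z_j}\}\leq2U\alpha_je^{Z_j}$. Hence
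\begin{equation}\label{eq:A}
|A|\leq2DU(1+V),\qquad\sum_{j\in A}Z_j\leq2DUV .
\end{equation}

\emph{Step 3: The margin $s^*$ is small.}
The reserve $r^*$ is eventually spent, so $r^*=\sum_{j\in A}\int_{u_j}^{v_j}w(x)\,dx$. Split $[u_j,v_j]$ at the points $a_j-2s^*$ and $a_j$, and bound each nonempty part by \eqref{eq:w}.
\begin{enumerate}[(i)]
\item The part above $a_j$ contributes at most $(v_j-a_j)e^{v_j/4}/K\leq Z_j/K$, by \eqref{eq:up}.
\item The middle part contributes at most $2s^*(1/K+\hat\pi_j/4)$.
\item Let $[u_j,z]$ be the part below $a_j-2s^*$, and let $l=\min\{4,z-u_j\}$. This part contributes at most $le^{z/4}/K$. By \eqref{eq:low} at $x=z-l$, we have $l\leq Z_je^{-(z-l)/4}$. The contribution is thus at most $eZ_j/K$.
\end{enumerate}
Summing, and using \eqref{eq:A} and $K\leq D$,
\[
\frac{Kr^*}D\leq\frac{s^*}2+4U(1+V)s^*+8UV .
\]
Suppose that $s^*>1/\sqrt L$. Then the left side equals $40s^*$. If $U\leq2$ and $V\leq1$, the right side is at most $17s^*+16V$, so $s^*\leq V$. Otherwise $s^*\leq1\leq(U-1)+V$. In every case,
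\begin{equation}\label{eq:s}
s^*\leq L^{-1/2}+(U-1)+V,\qquad\text{and so}\qquad\norm{s^*}_4\leq C/\sqrt L .
\end{equation}

\emph{Step 4: The final loss.}
Apply \eqref{eq:dual} with $\vartheta=e^{-b}$. The substitution $y=\Psi(x)$ gives
\[
G_j^\vartheta(\hat\pi_j)=p_j\int_{a_j^+}^{v_j}Kw(x)e^{-x}\big(e^{x-a_j}-1\big)\,dx .
\]
Let $\delta_j\triangleq2s^*+Z_j$. If $v_j>a_j^+$, the range of integration lies in $[a_j,a_j+\delta_j]$, by \eqref{eq:up}. If $v_j<a_j^+$, it lies in $[a_j-\delta_j,a_j]$, by \eqref{eq:low}. Also $Kw(x)e^{-x}\leq1$. Treating $Z_j\leq1$ and $Z_j>1$ separately, we get
\[
G_j^\vartheta(\hat\pi_j)\leq p_j\delta_j^2e^{\delta_j}\leq Cp_j\big((s^*)^2+Z_j^2e^{Z_j}\big).
\]
Lemma~\ref{lem:Z} and \eqref{eq:s} now give $\mathcal{E}\leq C/L$.

\emph{Step 5: The waiting time.}
Put $Q\triangleq\min\{KL,D\sqrt L\}$. With $r_0=40D/(K\sqrt L)$, we have $\Lambda(r)=L\min\{1,(r_0/r)^{4/3}\}$. As $\Lambda$ is nonincreasing, summing over loading times gives
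\begin{equation}\label{eq:I}
\sum_t\Lambda(r(t-))\,[r(t-)-r(t)]\leq I\triangleq\int_0^1\Lambda(r)\,dr\leq L\min\{1,4r_0\}\leq\frac{CQ}K .
\end{equation}
Every loading time satisfies $t\leq e^b\Lambda(r(t-))$. Hence $\int_0^\infty r(t)\,dt=\sum_tt\,[r(t-)-r(t)]\leq e^bI$. Since $\E e^b\leq2\,\E U/\theta\leq C/\theta$, we obtain $W\leq CQ/(K\theta)$.

\emph{Step 6: The regret.}
We first bound the misplaced share $\Delta\triangleq\sum_j(\hat\pi_j-\pi_j^*)^+=\sum_j(\pi_j^*-\hat\pi_j)^+$. If $\hat\pi_j>\pi_j^*$, then $j\in A$ and $\hat\pi_j-\pi_j^*=\int_{(a_j-\beta)^+}^{v_j}w(x)\,dx$. Splitting at $a_j$, as in Step 3,
\[
K\Delta\leq\beta^+\big(|A|+K/4\big)+\sum_{j\in A}Z_j .
\]
By \eqref{eq:beta}, $\beta^+\leq2s^*+(U-1)$. H\"older's inequality with \eqref{eq:UV}, \eqref{eq:A} and \eqref{eq:s} gives $K\,\E\Delta\leq CD/\sqrt L$. As $\Delta\leq1$ too, we have $KL\,\E\Delta\leq CQ$.

Let $\sigma\triangleq\min\{\tau,H\}$. The regret on $[\sigma,H]$ is at most $H\mathcal{E}\leq CH/L$. Since $S_j(t)-p_jt$ is a martingale, the regret on $[0,\sigma]$ is the expectation of
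\[
\sum_j\int_{(0,\sigma]}[g(y_j(t-))-g(\pi_j^*)]\,dS_j(t)
=\sum_j\sum_{t\leq\sigma}S_j(t)[g(y_j(t-))-g(y_j(t))]+\sum_jS_j(\sigma)[g(y_j(\sigma))-g(\pi_j^*)],
\]
where we summed by parts. By \eqref{eq:P1} and $\Lambda\geq1$, for $t\leq\tau$ and $y\geq y_j(t-)$,
\[
S_j(t)\,|g'(y)|\leq(S_j(t-)+1)Ke^{-\phi(y_j(t-))}\leq2K\Lambda(r(t-)).
\]
The first sum is therefore at most $2KI$, by \eqref{eq:I}. By the convexity of $g$, the second is at most
\[
2K\Lambda(r(\sigma))\sum_j(\pi_j^*-y_j(\sigma))^+\leq2K\Lambda(r(\sigma))\,(r(\sigma)+\Delta)\leq2KI+2KL\Delta ,
\]
where we used $r\Lambda(r)\leq I$. The regret on $[0,\sigma]$ is thus at most $CQ$. $\blacksquare$

\section{Proof of Theorem \ref{thm:spread}}\label{app:spread}
We need two lemmas, which are also used in the later appendices. For $|Y|\leq1$, a \emph{completion} of $Y$ is a vector $\Pi\succeq Y$ with $|\Pi|=1$. We use the formula \eqref{eq:loss} for any nonnegative vector in place of $\PP$.

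\begin{lem}\label{lem:chi}
Let $\mathcal{Q}=(q_1,\ldots,q_N)\succeq0$. Let $\Pi$ and $\tilde\Pi$ minimize $\T(\cdot,\PP)$ and $\T(\cdot,\mathcal{Q})$, respectively, over the completions of $Y$. Then
\[
\T(\tilde\Pi,\PP)-\T(\Pi,\PP)\leq2\chi,\qquad\chi\triangleq\sum_{i:p_i+q_i>0}\frac{(p_i-q_i)^2}{p_i+q_i}.
\]
If $q_i=S_i(t)/t$, then $\E\chi\leq N/t$ and $\norm{\chi}_8\leq CN/t$.
\end{lem}
\emph{Proof:} Let $u=g(\pi_i)$, $v=g(\tilde\pi_i)$ and $d_i=v-u$. Since $\log g$ is convex and $u,v\in(0,1]$,
\[
d_i-g'(\pi_i)(\tilde\pi_i-\pi_i)\geq v-u-u\log(v/u)\geq d_i^2/2 .
\]
First-order optimality of $\Pi$ then gives $\sum p_id_i\geq\frac12\sum p_id_i^2$. Symmetrically, $-\sum q_id_i\geq\frac12\sum q_id_i^2\geq0$. Put $X=\sum(p_i-q_i)d_i$. The Cauchy--Schwarz inequality gives $X^2\leq\chi\sum(p_i+q_i)d_i^2\leq2\chi X$. Hence $\sum p_id_i\leq X\leq2\chi$.

For $q_i=S_i(t)/t$, the quantity $t\chi$ is a sum of at most $N$ terms $(S-\lambda)^2/(S+\lambda)$, with $S$ Poisson of mean $\lambda>0$. Each term is at most $(S-\lambda)^2/\lambda$, which has mean $1$ and has bounded $8$-norm for $\lambda\geq1$. For $\lambda<1$, bound the term by $S+\lambda$ instead. $\blacksquare$

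Taking $Y=0$ shows that, for every class $\mathcal{C}$,
\begin{equation}\label{eq:sync}
W^*_{\rm syn}(\epsilon,\mathcal{C})\leq2N/\epsilon .
\end{equation}

All our lower bounds use the following family. Let $d$ be an integer with $1\leq d\leq N/3$, let $0<\eta\leq\min\{1,K/(4d)\}$, and let $\zeta\triangleq\Psi(\eta)$. By \eqref{eq:w}, $\eta/(4K)\leq\zeta\leq2\eta/K\leq1/(2d)$. Form $d$ disjoint triples of files, and give all other files popularity zero. In each triple, the first file has popularity $\theta e^{\phi(1/d-\zeta)}$. The other two, called the \emph{pair}, have popularities $\theta e^\eta$ and $\theta$ in one of the two possible orders. Here $\theta$ is the normalizing constant. By Theorem~\ref{thm:loss} it equals $\theta(\PP)$, and the optimal shares in a triple are $1/d-\zeta$, $\zeta$ and $0$. Let $\bar\E$ and $\overline{\Pr}$ include a uniformly random choice among these $2^d$ profiles.

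\begin{lem}\label{lem:reserve}
Let $0<t_0\leq1/(16\theta\eta^2)$ and $\bar r=d\eta/(8K)$. Every loading rule satisfies at least one of the following:
\begin{enumerate}[(a)]
\item $\bar\E\,r(t)\geq\bar r$ for all $t\leq t_0$;
\item $\bar\E[\T(Y(t),\PP)-\T^*]\geq2^{-12}d\theta\eta^2$ for all $t\in[t_0,\infty]$.
\end{enumerate}
For synchronous rules the same holds with $\bar r=1/2$.
\end{lem}
\emph{Proof:} Let $\rho(Y)\triangleq\sum_j|\min\{y_j,\zeta\}-\pi_j^*|$, where the sum runs over the $2d$ files in the pairs. On $[0,\zeta]$, \eqref{eq:w} gives $g''=Ke^{-\phi}/w(\phi)\geq K^2e^{-5/4}\geq K^2/4$. For a file in a pair, $G_j^\theta$ and its derivative vanish at $\pi_j^*$, and $G_j^\theta$ is nondecreasing beyond $\zeta$. Thus $G_j^\theta(y)\geq\frac18\theta K^2(\min\{y,\zeta\}-\pi_j^*)^2$. By \eqref{eq:gap} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rho}
\T(Y,\PP)-\T^*\geq\frac{\theta K^2}{16d}\,\rho(Y)^2 .
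\end{equation}

Consider two profiles that differ in the order of one pair. The Kullback--Leibler divergence between their request processes on $[0,t_0]$ is $t_0\theta\eta(e^\eta-1)\leq1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. For every $Y$, the contributions of this pair to $\rho(Y)$ under the two profiles sum to $2\zeta$. Let $\Omega$ be an event determined by time $t_0$. Integrating over $\Omega$ against the minimum of the two laws, averaging over the other pairs, and summing over pairs gives
\begin{equation}\label{eq:assouad}
\bar\E[\rho(Y(t_0))\mathbf{1}_\Omega]\geq d\zeta\big(\overline{\Pr}\{\Omega\}-1/4\big).
\end{equation}

Suppose that (a) fails, so that $\bar\E\,r(t_0)<\bar r$. For a general rule, take $\Omega$ to be the sure event. For $t\geq t_0$ we have $\rho(Y(t))\geq\rho(Y(t_0))-r(t_0)$, and $\bar r\leq d\zeta/2$. Hence $\bar\E\rho(Y(t))\geq d\zeta/4$. For a synchronous rule, take $\Omega=\{r(t_0)=0\}$. It has probability at least $1/2$, and $Y(t)=Y(t_0)$ on it, so again $\bar\E\rho(Y(t))\geq d\zeta/4$. Now \eqref{eq:rho}, Jensen's inequality and $K\zeta\geq\eta/4$ give (b). $\blacksquare$

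If $d\geq4K$, then $\phi(1/d)\leq1$ by \eqref{eq:phi}. All $3d$ popularities then lie in $[\theta,e\theta]$, and
\begin{equation}\label{eq:dtheta}
\frac1{3e}\leq d\theta\leq\frac13 .
\end{equation}
In this case the top $\lfloor K\rfloor$ files have total popularity at most $e/12$, so the profiles are spread.

We can now prove the theorem. For a spread profile, \eqref{eq:theta} gives $\theta\geq1/(10e^2N)$. Theorem~\ref{thm:price} with $D=N$ and $L=C/\epsilon$ yields $\mathcal{E}\leq\epsilon$ and $W\leq CN^2/(K\sqrt\epsilon)$. The synchronous upper bound is \eqref{eq:sync}.

For the lower bounds, take $d=\lfloor N/3\rfloor\geq4K$, $\eta=200\sqrt\epsilon$ and $t_0=1/(16\theta\eta^2)\asymp N/\epsilon$. The assumption $\epsilon\leq c(K/N)^2$ ensures that $\eta\leq K/(4d)$. By \eqref{eq:dtheta}, alternative (b) of Lemma~\ref{lem:reserve} would give a loss difference larger than $\epsilon$. Hence (a) holds, and some profile has $W\geq\bar rt_0$. This is of order $N^2/(K\sqrt\epsilon)$ in general, and of order $N/\epsilon$ for synchronous rules. $\blacksquare$

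\section{Proof of Theorem \ref{thm:all}}\label{app:all}
In this appendix all constants may depend on $(N,M,\mu)$.

\emph{Lower bounds.} Use Lemma~\ref{lem:reserve} with $d=1$. Then
\[
1/\theta=e^{\mu(1-\zeta^M)}\zeta^{-(M-1)}+e^\eta+1 ,
\]
so $\theta\asymp\eta^{M-1}$. Take $\eta=C\epsilon^{1/(M+1)}$, with $C$ so large that alternative (b) gives a loss difference larger than $\epsilon$. This choice is admissible for small $\epsilon$. Alternative (a) then holds with $t_0=1/(16\theta\eta^2)\asymp1/\epsilon$. Thus some profile has $W\geq c\eta/\epsilon\geq c\epsilon^{-M/(M+1)}$, and $W\geq c/\epsilon$ if the rule is synchronous.

\emph{Upper bounds.} The synchronous bound is \eqref{eq:sync}. The other one uses the following growth estimate.

\begin{lem}\label{lem:growth}
There is $c_1>0$ such that $\T(\Pi,\PP)-\T^*\geq c_1\max_j|\pi_j-\pi_j^*|^{M+1}$ for every profile $\PP$ and every $\Pi$ with $|\Pi|=1$. For a point mass, $\Pi^*=\PP$.
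\end{lem}
\emph{Proof:} Let $\delta=\max_j|\pi_j-\pi_j^*|>0$. Let $f_1$ be a most popular file, so that $p_1\geq1/N$.

Suppose first that $1-\pi_1^*\geq\delta/2$. Then $\PP$ is not a point mass, and $\theta=p_1e^{-\phi(\pi_1^*)}\geq c\delta^{M-1}$. We have $p_je^{-\phi(\pi_j^*)}\leq\theta$, with equality if $\pi_j^*>0$. Since $\phi'\geq1$, it follows that $|(G_j^\theta)'(y)|\geq\theta|y-\pi_j^*|/2$ on $[0,1]$. By \eqref{eq:gap}, the loss difference is at least $\theta\delta^2/4\geq c\delta^{M+1}$.

Suppose next that $1-\pi_1^*<\delta/2$. The deviation $\delta$ must be a decrease of the first coordinate or an increase of another one. In both cases $\pi_1\leq1-\delta$. Also $g''(y)=Ke^{-\phi(y)}\phi'(y)\geq e^{-\mu}(1-y)^{M-1}$. By first-order optimality of $\Pi^*$, convexity of $g$ and Taylor's formula, the loss difference is at least
\[
p_1\int_{\pi_1}^{\pi_1^*}g''(y)(y-\pi_1)\,dy\geq\frac{e^{-\mu}}N\int_{1-\delta}^{1-\delta/2}(1-y)^{M-1}(y-1+\delta)\,dy\geq c\delta^{M+1}.\qquad\blacksquare
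\]

Fix a deadline $n\geq2$ and let $J=\lfloor\log_2n\rfloor$. The rule acts at the times $t_k=2^{-k}n$, in the order $k=J,J-1,\ldots,0$. Its margins are $h_k=2^{3k/4}n^{-1/(M+1)}$ for $k\geq1$, and $h_0=0$. At time $t_k$ it finds a completion $\tilde\Pi^{(k)}$ of the current $Y$ that minimizes the loss for the vector $(S_i(t_k)/t_k)_i$. It then replaces each $y_i$ by $\max\{y_i,\tilde\pi_i^{(k)}-h_k\}$.

After this step, $Y\preceq\tilde\Pi^{(k)}$ and the reserve is at most $Nh_k$. In particular the caches are full at time $n$, and
\[
W\leq t_J+N\sum_{k=1}^Jt_kh_k\leq2+Nn^{M/(M+1)}\sum_{k\geq1}2^{-k/4}\leq Cn^{M/(M+1)}.
\]

Let $F(Y)$ be the smallest true loss of a completion of $Y$. It equals $\T^*$ initially and $\T(\hat\Pi,\PP)$ at the end. Let $\chi_k$ be the quantity $\chi$ of Lemma~\ref{lem:chi} at time $t_k$. Since $\tilde\Pi^{(k)}$ is still a completion after step $k$, that step raises $F$ by at most $2\chi_k$.

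For $k\geq1$ let $\mathcal{B}_k\triangleq\{2\chi_k>c_1h_k^{M+1}\}$, and let $\mathcal{B}_0$ be the sure event. For $k\geq1$ we have $t_kh_k^{M+1}\geq2^{k/2}$, so the moment bound of Lemma~\ref{lem:chi} gives $\Pr\{\mathcal{B}_k\}\leq C2^{-4k}$. Suppose that $Y\preceq\Pi^*$ before step $k$ and that $\mathcal{B}_k$ does not occur. Lemmas~\ref{lem:chi} and~\ref{lem:growth} then give $|\tilde\pi_i^{(k)}-\pi_i^*|\leq h_k$ for all $i$. Hence $Y\preceq\Pi^*$ and $F(Y)=\T^*$ after the step as well. By induction, step $k$ can raise $F$ only on $\bigcup_{j\geq k}\mathcal{B}_j$, an event of probability at most $C2^{-4k}$. By the Cauchy--Schwarz inequality,
\[
\mathcal{E}\leq C\sum_{k=0}^J\norm{\chi_k}_2\,2^{-2k}\leq C\sum_{k\geq0}\frac{2^k}n\,2^{-2k}\leq\frac Cn .
\]
Choosing $n=C/\epsilon$ completes the proof. $\blacksquare$

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}
\emph{Upper bound.} Every rule has $\mathcal{R}(H)\leq H$. Apply Theorem~\ref{thm:price} with $D=N$. For $H\geq K$, the choice $L=L_0\sqrt{H/K}$ gives $\mathcal{R}(H)\leq C\sqrt{KH}$. For $H\geq N$, the choice $L=L_0(H/N)^{2/3}$ gives $\mathcal{R}(H)\leq CN^{2/3}H^{1/3}$. Outside these ranges, the respective term exceeds $H$. The bounds extend to point masses by continuity in $\PP$. Indeed, $\T$ is uniformly Lipschitz in $\PP$, and the law of the requests in $[0,H]$ is continuous in total variation.

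\emph{General lower bound.} We use Lemma~\ref{lem:reserve} with an integer $d\in[4K,N/3]$, so that \eqref{eq:dtheta} holds. Take $t_0=\min\{H/2,1/(16\theta\eta^2)\}$. Under alternative (a), \eqref{eq:gap} shows that the average regret is at least $K\theta\bar rt_0$. Under (b), it is at least $cH\eta^2$. Hence
\begin{equation}\label{eq:reglow}
\sup_\PP\mathcal{R}(H)\geq c\min\left\{\frac{K\bar rH}d,\ \frac{K\bar r}{\eta^2},\ H\eta^2\right\}.
\end{equation}
Take $\bar r=d\eta/(8K)$ and $\eta=\min\{K/(4d),(d/H)^{1/3}\}$. Up to constants, the last term is then the smallest, and
\[
\sup_\PP\mathcal{R}(H)\geq c\min\{HK^2/d^2,\ d^{2/3}H^{1/3}\}.
\]
Both terms equal $\sqrt{KH}$ at $d_0=K^{3/4}H^{1/4}$. Let $d$ be the integer in $[4K,N/3]$ nearest to $d_0$. If $d_0<4K$, then $d\leq5K$ and $H<256K$, and the bound is at least $cH$. If $d_0>N/3$, the second term is the smaller one, and the bound is at least $cN^{2/3}H^{1/3}$. Otherwise $|d-d_0|\leq1$, and the bound is at least $c\sqrt{KH}$.

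\emph{Synchronous rules.} Use \eqref{eq:reglow} with $\bar r=1/2$, $d=\lceil4K\rceil$ and $\eta=\min\{1/20,(K/H)^{1/4}\}$. The result is at least $c\min\{H,\sqrt{KH}\}$.

\emph{A fixed waiting time $\tau$.} Let $H\geq K$ and $t_0=\frac12\min\{K^{2/5}H^{3/5},\sqrt{NH}\}\leq H/2$. If $\tau>t_0$, a point mass has regret at least $(1-e^{-\mu})t_0$. If $\tau\leq t_0$, take $\eta=\min\{K/(4d),\sqrt{d/(8t_0)}\}$. By \eqref{eq:dtheta}, Lemma~\ref{lem:reserve} applies with this $t_0$, and alternative (a) fails. Therefore
\[
\sup_\PP\mathcal{R}(H)\geq cH\min\{K^2/d^2,\ d/t_0\}.
\]
Let $d$ be the integer in $[4K,N/3]$ nearest to $K^{4/5}H^{1/5}$, so that $d\asymp\min\{K^{4/5}H^{1/5},N\}=4t_0^2/H$. Then $Hd/t_0\geq ct_0$ and $HK^2/d^2\geq cK^{2/5}H^{3/5}\geq ct_0$. This completes the proof. $\blacksquare$

\end{document}
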